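# Sums and extremes determine the tame bounded-memory summaries of random point patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-class classifier for point patterns $S\subset\mathbb R^d$ usually acts on a few features of $S$, such as the number, mean and maximum of its exceedances over a threshold. This article determines what else such features can contain.

We consider any summary of $S$ that consists of a fixed number of real values, ignores the order of the points, and can be updated when a point is added. We require it to be tame, that is, definable in an o-minimal structure. This allows arithmetic, comparisons and exponentials, and does not require continuity.

We prove that, for every density of the normal class and every $\varepsilon\in(0,1)$, the summary can be recovered exactly from a bounded number of piecewise smooth sums and the points that fall in a region of probability at most $\varepsilon$. Recovery succeeds with probability at least $1-Ce^{-k\varepsilon/C}$ when the pattern contains $k$ independent normal points, whatever else it contains. The constant $C$ depends only on the summary, and the order of the exponent is optimal. A bounded expected number of extreme normal points therefore suffices at any fixed error level. It also follows that no classifier based on such a summary is consistent against all alternatives.

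**Keywords:** Novelty detection; extreme value theory; set pooling; sufficient statistics; o-minimality

## 1. Introduction

In one-class classification of point patterns, a density $p$ describes normal behaviour, and a whole set $S=\{x_1,\dots,x_k\}\subset\mathbb R^d$ must be declared normal or novel. Patterns vary in length, so the decision is usually based on a few features that pool information across the points.

Luca, Clifton and Vanrumste (2016) score each point by $-\log p(x)$ and retain the exceedances over a high threshold. They then fuse the number of exceedances, their mean and their maximum. They argue that the way to reduce false alarms is to combine several types of information. This raises the question of which types of information exist. Their three features are built from sums and an extreme point, and so are the usual pooling layers of neural networks. Could a different feature, with the same small memory, see something else?

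This article shows that the answer is essentially no. The assumptions are that the summary has fixed dimension, is order-invariant, updatable and tame, and that the pattern contains $k$ independent points from a density. Outside an event of probability $Ce^{-\lambda/C}$, the summary is then a function of

1. a bounded number of sums over the points, and
2. the point pattern of exceedances of one scalar score, over a threshold that at most $\lambda$ of the $k$ normal points exceed on average.

The bound is uniform in $k$ and in the density. It is unaffected by adding any number of arbitrary points. Every classifier in this class can therefore be reproduced from sums and exceedances, on normal and contaminated patterns alike. The score depends on the summary and the density, and need not be $-\log p$.

Section 2 reviews earlier work and states the tools that are used. Section 3 presents the results, Section 4 gives two examples, and Section 5 discusses limitations. The proofs are in Appendix A.

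## 2. Related work and tame geometry

We first place the problem among earlier results, and then collect the background for the proofs.

### 2.1 Related work

The closest classical result is the theorem of Darmois (1935), Koopman (1936) and Pitman (1936). For a smooth model with fixed support, a sufficient statistic of bounded dimension can be replaced by sums. Dynkin (1951) treated univariate models with moving support, where sample extremes also appear. Lauritzen (1988) studied statistics with values in commutative semigroups. A recent preprint (arXiv:2612.28764) shows that order invariance of online natural-gradient learning forces an exponential family. In the present article the summary need not come from a likelihood or from a particular update rule.

In machine learning, sum pooling (Zaheer et al., 2017) and max pooling (Qi et al., 2017) are standard. Their universality theorems let the width grow with the size of the set or with the accuracy, so they do not describe what is possible at fixed width. Ong and Veličković (2022) propose learning a general commutative monoid as the pooling operation. Our result covers every tame monoid of this kind.

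For discrete data streams, Feldman et al. (2010) relate symmetric streaming computations to distributed ones. Li et al. (2014) reduce algorithms that allow deletions to linear sketches. We allow no deletions, which is why extremes appear next to sums.

### 2.2 Definable sets and functions

Fix an o-minimal expansion of the real field. *Definable*, or *tame*, means definable in this structure with real parameters. The main example is the real exponential field (Wilkie, 1996). It defines every function obtained by finitely many arithmetic operations, comparisons, exponentials and logarithms. This includes Gaussian mixture densities and neural networks with ReLU, sigmoid or softmax units.

We use the following facts.

**(F1)** Definable sets and maps admit $C^3$ cell decompositions. The members of a definable family have boundedly many connected components. These are path-connected and again form a definable family. If $h$ is continuous and definable, its image has a finite definable partition such that $h$ is a trivial fibration over each part. Definable families have finite VC dimension. See van den Dries (1998).

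**(F2)** For each definable family there is a constant $C$ with the following property. Under any distribution, the probability that $j$ independent points all miss some member of probability at least $t$ is at most $C(j+1)^Ce^{-jt/C}$ (Blumer et al., 1989).

**(F3)** Over any real closed field, a definable subset of $q$-space is a finite union of Lipschitz cells (Kurdyka, 1992; Pawłucki, 2008). After an orthogonal change of coordinates, such a cell is a graph $\{x_q=\varphi(x')\}$ or a band $\{\varphi_1(x')<x_q<\varphi_2(x')\}$ over a $C^1$ cell. Each bounding function is either identically infinite, or $C^1$ and Lipschitz with a constant that depends only on $q$.

**(F4)** Take a definable family of $C^1$ one-forms on connected open sets. Consider all structures obtained by adjoining a fixed number of functions whose differentials belong to this family. Every ultraproduct of these structures is o-minimal.

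Fact (F4) is the uniform version of Speissegger's (1999) theorem, due to Fornasiero and Servi (2011). Indeed, the graph of a primitive of $\omega$ is a Rolle leaf of $dz-\omega$. It is therefore a virtual Rolle leaf in their sense, which is a first-order condition. Ultraproducts of expansions of the real field are definably complete and Baire. In such a structure, adjoining virtual Rolle leaves to an o-minimal reduct preserves o-minimality (Theorem 9.9 of their arXiv version).

A set in one of these structures has *bounded complexity* if it is defined by a formula from a fixed finite list, with arbitrary real parameters. By (F4) and the compactness theorem, applying (F1) or (F3) to data of bounded complexity gives boundedly many pieces of bounded complexity.

### 2.3 Two facts on sums of vectors

**(F5)** In a $q$-dimensional normed space, vectors of norm at most one with sum zero can be ordered so that all partial sums have norm at most $q$. This is the Steinitz lemma (Grinberg and Sevast'yanov, 1980).

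**(F6)** For nonempty sets $Z_i\subset\mathbb R^q$, every point of $\sum_i\operatorname{conv}Z_i$ can be written as $\sum_i z_i$, with $z_i\in\operatorname{conv}Z_i$ for all $i$ and $z_i\in Z_i$ for all but $q$ indices. This is the Shapley–Folkman lemma (Starr, 1969).

## 3. What a bounded memory retains

Section 3.1 defines summaries and states the structure theorem. Section 3.2 draws the consequences for classification.

### 3.1 Summaries and their features

A *pattern* is a finite multiset in $\mathbb R^d$, and $S+S'$ denotes union with multiplicity.

A *tame summary* assigns to each pattern a vector $T(S)\in\mathbb R^m$, with $m$ fixed, subject to two conditions. First, for each $k$ the map $(x_1,\dots,x_k)\mapsto T(\{x_1,\dots,x_k\})$ is definable. Second,

$$|S|=|S'|,\quad T(S)=T(S')\quad\Longrightarrow\quad T(S+\{y\})=T(S'+\{y\})\ \text{ for all }y. \tag{1}$$

Condition (1) says that the summary can be updated without revisiting earlier points. The update rule may depend on $k$.

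For a Gaussian mixture $p$ and a fixed threshold, the three features of Luca et al. (2016) form a tame summary. So does the state of any definable recurrent network, provided that the state does not depend on the order of the inputs.

Call $f:\mathbb R^d\to\mathbb R^r$ *admissible* if it is Borel, its first coordinate is $1$, and outside a closed definable null set it is $C^1$ with a locally definable derivative. Some regularity is essential here, because the sum of a merely measurable function can encode the whole pattern.

Given $f$ and a partition $\mathbb R^d=A\cup B_1\cup\dots\cup B_N$, define

$$\Phi(S)=\Big(\sum_{x\in S\cap B_1}f(x),\ \dots,\ \sum_{x\in S\cap B_N}f(x);\ \ S\cap A\Big). \tag{2}$$

The following theorem is proved in Appendices A.1–A.4.

**Theorem 1** *Let $T$ be a tame summary. There are a constant $C$, an admissible map $f$ and a definable family $\mathcal O$, depending only on $T$, with the following property. For every distribution $P$ with a density on $\mathbb R^d$ and every $\varepsilon\in(0,1)$, there is a Borel partition $\mathbb R^d=A\cup B_1\cup\dots\cup B_N$ such that:*

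*(i) $P(A)\le\varepsilon$ and $N\le C$.*

*(ii) Each $B_a$ is a connected component of a set $O\cap f^{-1}(\Pi)$, where $O\in\mathcal O$ and $\Pi$ is given by at most $C$ strict or weak linear inequalities.*

*(iii) For every $k$ there is a Borel set $\Omega_k\subset(\mathbb R^d)^k$ with*

$$P^k(\Omega_k)\ge 1-Ce^{-k\varepsilon/C} \tag{3}$$

*such that $\Phi(S)=\Phi(S')$ implies $T(S)=T(S')$ whenever $S$ and $S'$ each contain a member of $\Omega_k$ as a sub-pattern.*

Thus $T=G\circ\Phi$ on all patterns, of any size, that contain a member of $\Omega_k$. By Lusin's separation theorem, $G$ can be taken to be Borel. Neither $f$ nor the bound on the number of sums changes as $k$ grows or $\varepsilon$ shrinks.

The exponent in (3) has the best possible order. The next statement and the two corollaries below are proved in Appendix A.5.

**Proposition 2** *Let $d=1$, let $T$ be the maximum, and let $P$ have a density. Form (2) from any admissible $f$ and any Borel partition with $P(A)\le\varepsilon$. There is a constant $C'=C'(N,r)$ such that, for $C'/k\le\varepsilon\le1/C'$, every Borel function of $\Phi$ differs from $T$ with $P^k$-probability at least $\frac12e^{-C'k\varepsilon}$.*

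### 3.2 Consequences for one-class classifiers

A *contaminated $k$-sample* consists of $k$ independent points from $P$ and finitely many further points, possibly none. The further points may be chosen after the first $k$ have been seen.

**Corollary 3** *Let $T$ be a tame summary. There is a constant $C$ such that every $P$ with a density admits a Borel score $z:\mathbb R^d\to[0,\infty]$ with the following properties.*

*(i) $P(z>u)\le e^{-u}$ for all $u\ge0$.*

*(ii) Let $0<\lambda\le k$ and $u_k=\log(k/\lambda)$. There is one function of at most $C$ sums of the form (2) and of the pattern $\{x\in S:z(x)>u_k\}$ that equals $T(S)$, for every contaminated $k$-sample $S$, with probability at least $1-Ce^{-\lambda/C}$.*

The number of exceedances among the normal points is binomial with mean at most $\lambda$. This is the regime of the Poisson approximation in extreme value theory. Any classifier based on $T$ has a counterpart based on sums and exceedances. Their false-alarm rates differ by at most $Ce^{-\lambda/C}$, and so do their detection rates against every contamination.

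The theorem also shows that some novelties can never be detected.

**Corollary 4** *Let $T$ be a tame summary and let $P$ have a density. There are a set $Z$ with $P(Z)>0$ and finitely many bounded functions on $Z$ with the following property. Suppose that $\psi$ vanishes outside $Z$, satisfies $|\psi|\le\frac12$, and is orthogonal to these functions in $L^2(P)$. Then $Q=(1+\psi)P$ is a probability distribution, and the total variation distance between the laws of $T$ under $P^k$ and $Q^k$ tends to zero as $k\to\infty$.*

Against this infinite-dimensional family of fixed alternatives, the detection rate of any classifier based on $T$ exceeds its false-alarm rate by only $o(1)$.

## 4. Examples

The first example shows why the extreme region must be adapted to $P$. The second concerns sufficiency.

### 4.1 A summary that follows a gap

For $d=1$, record the minimum and the maximum. Record also the endpoints of the gap between consecutive points that is longer than half the range, if such a gap exists. When a point is added, any such gap either lies outside the old range or is contained in the gap already recorded. Hence (1) holds.

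This semialgebraic summary can retain points of any rank, and it is not presented as a list of sums and maxima. Which points are extreme depends on $P$. For the uniform law on $[0,1]$, only the points near $0$ and $1$ matter with high probability. For the uniform law on $[0,1]\cup[9,10]$, the points near $1$ and $9$ matter too, although their ranks are close to $k/2$.

### 4.2 Sufficient statistics without a common support

Let the densities $p_\vartheta(x)$ be jointly definable, with arbitrary supports in $\mathbb R^d$. Suppose that for every $k$ the likelihood factorizes as $a_k(x)b_k(\vartheta,t_k(x))$, where $a_k>0$ and $t_k$ is definable with values in $\mathbb R^m$.

Call two patterns of equal size equivalent if their likelihoods are positive multiples of each other. This relation is definable and is preserved when a point is added. Distinct classes have disjoint images under $t_k$. Choosing one value from each image by definable choice gives a tame summary.

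Theorem 1 then shows that, with the probability in (3), the likelihood is determined up to a constant by boundedly many sums and the points in $A$. This is a multivariate, high-probability form of the Darmois–Koopman–Pitman theorem for tame models, with no assumption of common support.

## 5. Conclusion

On patterns that contain an independent sample from a density, a tame, order-invariant, updatable summary of fixed dimension is determined with high probability by sums and a point pattern of extremes. For an error probability $\eta\le\frac12$, an expected $O(\log(1/\eta))$ extreme normal points suffice, whatever the length of the pattern. Designing such a classifier therefore comes down to choosing the summands, the score and the final decision rule.

The result is structural. The constants are large, and no efficient method for finding $f$ or $z$ is claimed. The proof needs exact order invariance of the stored state. It does not cover approximately invariant networks, dependent normal points, or a memory that grows with $k$.

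## Appendix A. Proofs

Throughout, $C$ denotes constants that depend only on $T$ and may change from line to line. By (1), replacing a sub-pattern by another of the same size and summary does not change the summary of the whole pattern.

The proof of Theorem 1 deforms one pattern into another without changing $T$. Appendix A.1 finds local motions that preserve $T$ in the presence of certain other points. Appendix A.2 shows that a random sample supplies these points. Appendix A.3 finds points that can compensate for the motion of others, and Appendix A.4 carries out the deformation.

### A.1 Local additivity

For a set $U$ of pairs $(w,y)$, where $w$ is a tuple of points and $y\in\mathbb R^d$, write $U_w=\{y:(w,y)\in U\}$. A connected component of $U_w$ is called a *patch* of *type* $U$ with *witness* $w$.

**Proposition 5** *There are an integer $K$ and finitely many definable open types $U$, whose witnesses have distinct entries. Each type carries a $C^2$ vector-valued map $f_U$ on the open cell $Y_U=\bigcup_wU_w$, and the following hold.*

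*(i) In almost every $K$-tuple, some entry lies in a patch whose witness consists of other entries.*

*(ii) The restrictions of $df_U$ to the patches of type $U$ belong to one definable family.*

*(iii) Let finitely many points $y_i(t)$ move continuously in one patch of type $U$ with witness $w$. If $\sum_if_U(y_i(t))$ is constant, then $T(w+\{y_i(t)\}_i)$ is constant.*

**Proof** For a tuple $x$ and index sets $I\subset J$, let $T_J$ be the summary of $x_J$. Let $\rho(I;J)$ be the rank of its derivative $d_IT_J$ with respect to $x_I$.

Call $x$ *generic* if its entries are distinct and, near $x$, all $T_J$ are $C^3$ and all these ranks are constant. Generic tuples form a definable open set of full measure. At a generic tuple, every vector in $\ker d_IT_J$ is tangent to a curve along which $T_J$ is constant. Hence (1) gives

$$\ker d_IT_J\subset\ker d_IT_{J'}\qquad(I\subset J\subset J'). \tag{4}$$

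So $\rho(I;J)\in\{0,\dots,m\}$ increases with $I$ and decreases with $J$.

*Step 1: stabilizing the ranks.* Consider a generic tuple $(w,y)$ with $w=(b_1,b_2,c_1,c_2,c_3)$, where each $b_i$ and $c_j$ is a group of points. Let $I$ be a union of groups among $c_1,c_2,c_3,y$ that contains some $c_j$. Let $J\supset I$ be a union of groups that contains some $b_i$. There are at most $14\cdot24=336$ such pairs. Call the tuple *balanced* if all the ranks $\rho(I;J)$ have the same value $\nu$.

Put $\delta=10^{-3}$, $M=1000m$, $a_*=4^M$ and $K=3^{Ma_*}a_*$. We claim that every generic $K$-tuple contains a balanced tuple.

Order its entries uniformly at random, and let $R(i,j)=E\rho(\{1,\dots,i\};\{1,\dots,j\})$. The sum $\sum_{i\le a_*}R(i,3^la_*)$ decreases in $l$ and lies in $[0,ma_*]$. So some $n$ with $a_*\le n\le K/3$ satisfies

$$R(i,n)-R(i,3n)\le\delta\quad\text{for all }i\le a_*.$$

In the same way, some $a\in\{1,4,\dots,4^{M-1}\}$ satisfies $R(4a,3n)-R(a,3n)\le\delta$.

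Let $J^*$ be the first $3n$ positions. Inside it, place disjoint groups $b_i$ of size $n$, groups $c_j$ of size $a$, and $y$. Let $I^*$ consist of $c_1,c_2,c_3,y$. For each pair $(I,J)$ above, the differences

$$\rho(I;J)-\rho(I;J^*)\qquad\text{and}\qquad\rho(I^*;J^*)-\rho(I;J^*)$$

are nonnegative integers with expectation at most $\delta$. Since $672\,\delta<1$, they all vanish for some ordering. This proves the claim.

*Step 2: separating the variables.* Fix the group sizes, the rank $\nu$, and a list $s_j$ of $\nu$ scalar coordinates of each $c_j$. There are finitely many such choices. Let $W$ be the definable open set of balanced tuples at which each $\partial_{s_j}T$ is injective, where $T$ is the summary of the whole tuple. Every balanced tuple from Step 1 lies in some $W$.

On $W$ there are unique matrices, definable and $C^2$, such that

$$\partial_{s_l}T=\partial_{s_j}T\cdot V_{jl},\qquad \partial_yT=\partial_{s_j}T\cdot V_{jy}. \tag{5}$$

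Uniqueness gives $V_{jj}=\mathrm{Id}$, $V_{ji}V_{il}=V_{jl}$ and $V_{jl}V_{ly}=V_{jy}$.

By (4), $\partial_{s_j}$ is also injective for the summaries of $(b_i,c_j,c_l)$ and $(b_i,c_j,y)$. By balance, the corresponding equations (5) are solvable for these smaller tuples. By (4) again, the solutions are the same matrices. This holds for both $i=1$ and $i=2$. Locally, therefore, $V_{jl}$ depends only on $(c_j,c_l)$, and $V_{jy}$ only on $(c_j,y)$.

Define the $\mathbb R^\nu$-valued form $\omega_w=V_{1y}\,dy$ on $W_w$. Near a point $(w^0,y^0)\in W$, the product rules give

$$\omega_w=V_{12}(c_1,c_2^0)\,V_{21}(c_2^0,c_1^0)\;\omega_{w^0}. \tag{6}$$

The matrix in front is invertible and does not depend on $y$.

*Step 3: additivity.* This step is a version of a classical argument from web geometry (Blaschke and Bol, 1938). Fix $w$, and let only the $s_j$ vary near their values $s_j^0$. Put

$$M_2(s_2)=V_{12}(s_1^0,s_2),\quad M_3(s_3)=V_{13}(s_1^0,s_3),\quad M_1(s_1)=M_3(s_3^0)V_{31}(s_3^0,s_1).$$

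These matrices are computed from tuples that do not contain $y$, so they are the same for all $y\in W_w$. The product rules give $V_{jl}=M_j^{-1}M_l$ and $V_{jy}\,dy=M_j^{-1}\omega_w$.

Set $\alpha_j=M_j\,ds_j$. In the variables $(s_j,s_l)$, the fibres of $T(b_1,c_j,c_l)$ have tangent spaces $\{\alpha_j+\alpha_l=0\}$. In the variables $(s_1,y)$, the fibres of $T(b_1,c_1,y)$ have tangent spaces $\{\alpha_1+\omega_w=0\}$.

Write $d\alpha_j=\kappa_j(\alpha_j,\alpha_j)$, where $\kappa_j$ is an alternating bilinear map that depends on $s_j$. The form $\alpha_j+\alpha_l$ vanishes on the fibres, so its exterior derivative vanishes on them too. There $\alpha_l=-\alpha_j$, and hence $\kappa_j+\kappa_l=0$. This holds for all three pairs, so every $\kappa_j$ is zero. The same argument in $(s_1,y)$ then gives $d\omega_w=0$.

Thus $\alpha_1=dF$ for a local diffeomorphism $F$ that does not depend on $y$. Let $g$ be a primitive of $\omega_w$ near a point $y^0\in W_w$. Near $(s_1^0,y^0)$, the summary $T(b_1,c_1,y)$ is a function of $F(s_1)+g(y)$.

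Now let points $y_i(t)$ move in $W_w$ so that the increments of the local primitives add up to zero. For $t'$ close to $t$, move the points from $y_i(t)$ to $y_i(t')$ one at a time. Each time, adjust $s_1$ so that $F(s_1)+g(y_i)$ is unchanged. Each step preserves the summary, and at the end $s_1$ has returned to $s_1^0$. So the summary is locally constant in $t$, hence constant.

*Step 4: removing the dependence on $w$.* Let $\mathcal F(w,y)$ be the real vector space spanned by the germs at $y$ of the components of $\omega_w$. Its dimension is a definable function of $(w,y)$. Decompose each $W$ into cells on which this dimension is constant, listing the coordinates of $y$ first. The open cells are the types $U$. They cover $W$ up to a null set, which proves (i).

The fibre of $U$ over a point $y$ is connected. By (6), the space $\mathcal F(w,y)=\mathcal F_y$ is therefore constant on that fibre. Components of $\omega_w$ that form a basis of $\mathcal F_y$ still span at nearby points. They remain a basis there, because the dimension is constant.

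The spaces $\mathcal F_y$ thus form a locally constant sheaf of closed forms on the contractible cell $Y_U$. This sheaf has a global basis, and the basis consists of exact forms. Write it as $df_U$.

On a patch, $\omega_w=M'\,df_U$ for a locally constant, hence constant, matrix $M'$ of full column rank. Multiplying by a left inverse of $M'$, regarded as a parameter, gives (ii). Step 3 gives (iii). ■

Let $f:\mathbb R^d\to\mathbb R^r$ consist of the constant $1$ and all the maps $f_U$, each extended by zero outside $Y_U$. Every point of $Y_U$ lies in a patch, so $f$ is admissible. Put $\ell=1+4r(r+1)$.

### A.2 A random sample supplies the witnesses

A *patch of a pattern* is a patch whose witness consists of points of that pattern.

**Proposition 6** *Let $P$ have a density and let $n\ge1$. There are at most $C$ disjoint sets $O$, from a fixed definable family $\mathcal O$, that cover all but $C/n$ of the mass of $P$. Each has a set $\Theta(O)$ of types such that:*

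*(i) For each $U\in\Theta(O)$, the set $O$ lies in a patch of type $U$.*

*(ii) With probability at least $1-Ce^{-j/(Cn)}$, a sample of size $j$ is rich. This means that, for every $O$, any $\ell$ points of $O$ lie together in a patch of the sample whose type is in $\Theta(O)$.*

**Proof** For a tuple $\beta$, let $Q(\beta)$ be the union of its entries and its patches. For tuples of a fixed length, these sets form a definable family.

*Step 1: a bounded core.* We use the minimax argument of Moran and Yehudayoff (2016). Let $\Gamma$ be a finite set all of whose $K$-subsets satisfy Proposition 5(i). A sample from $P$ has this property almost surely.

Draw $2K+1$ independent points from any distribution on $\Gamma$. At most $K-1$ of them lie outside the set $Q$ of the remaining draws, since $K$ such points would be distinct and would contradict Proposition 5(i). By exchangeability, $Q(\beta)$ has probability at least $\frac12$ for some $\beta\in\Gamma^{2K}$.

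By the minimax theorem, there is a distribution on $\Gamma^{2K}$ under which each $y\in\Gamma$ lies in $Q(\beta)$ with probability at least $\frac12$. Apply (F2) to the sets $\{\beta:y\in Q(\beta)\}$. It follows that boundedly many sets $Q(\beta)$ cover $\Gamma$.

Concatenating these tuples gives a *core* of $\Gamma$: a tuple $\beta$ of its points, of fixed length, with $\Gamma\subset Q(\beta)$. Taking the first suitable list of indices makes the choice measurable.

*Step 2: two cores cover all but $C/n$.* This step follows an idea of Aden-Ali et al. (2024). Let $\pi(y)$ be the probability that $y\notin Q(\beta)$, where $\beta$ is the core of a sample of size $n$.

Let $P(Z)>0$, and let $J$ be the number of sample points in $Z$. All of them lie in $Q(\beta)$. Applying (F2) to $P(\cdot\mid Z)$ and integrating over $t$ gives

$$\frac1{P(Z)}\int_Z\pi\,dP\le C\,E\frac{\log(J+2)}{J+1}\le C\,E(J+1)^{-2/3}\le C\,(nP(Z))^{-2/3}.$$

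For $Z=\{2^{-i}<\pi\le2^{1-i}\}$, this yields $P(Z)\le C2^{3i/2}/n$. Summing over $i\ge1$ gives $\int\pi^2\,dP\le C/n$.

Let $\mu$ be the law of the concatenated cores of two independent samples of size $n$. We have shown that $E_\mu P(\mathbb R^d\setminus Q(\beta))\le C/n$.

*Step 3: fixing the sets.* For $\mathbf y\in(\mathbb R^d)^\ell$ and a set $\Theta$ of types, say that $\beta$ *links* $(\mathbf y,\Theta)$ if one patch of $\beta$ with type in $\Theta$ contains all entries of $\mathbf y$. This relation is definable.

By (F2) and Markov's inequality, for a large enough constant $L$ we can fix $\beta_1,\dots,\beta_L$ with two properties:

- $\sum_iP(\mathbb R^d\setminus Q(\beta_i))\le C/n$;
- any pair linked by all the $\beta_i$ is linked with $\mu$-probability at least $\frac12$.

Take all intersections $D_1\cap\dots\cap D_L$, where $D_i$ is a patch of $\beta_i$. Attach to each the set of types of $D_1,\dots,D_L$. Make the intersections disjoint by taking successive differences. The resulting sets $O$ satisfy (i) and the bound on the uncovered mass.

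Every pair $(\mathbf y,\Theta(O))$ with $\mathbf y\in O^\ell$ is linked with $\mu$-probability at least $\frac12$. A sample of size $j$ provides $\lfloor j/2n\rfloor$ independent draws from $\mu$. So (F2) gives (ii). ■

Write $g_O=(f_U)_{U\in\Theta(O)}$. Patches are open, so Proposition 5(iii), applied on short time intervals, gives the following rule.

**(M)** *If a rich sub-pattern is held fixed, then a continuous motion of at most $\ell$ other points inside $O$ that preserves $\sum g_O$ also preserves $T$.*

By Propositions 5(ii) and 6(i), each $g_O$ has bounded complexity in the sense of Section 2.2.

### A.3 Points that can compensate for others

Given a map $h$ into a normed space, call a continuous path $\gamma$ on $[-1,1]$ *$(v,\eta)$-straight* if $t\mapsto h(\gamma(t))-tv$ is $\eta$-Lipschitz. Its *centre* is $\gamma(0)$. For $0<c\le1$, the slowed path $t\mapsto\gamma(ct)$ is $(cv,\eta)$-straight.

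**Lemma 7** *Let $h:D\to\mathbb R^q$ be continuous and of bounded complexity, and let $\eta>0$. There are boundedly many Euclidean unit balls, with a bound that also depends on $\eta$, with the following property. Every $y\in D$ with $h(y)$ outside these balls is the centre of a $(v,\eta)$-straight path in $D$, for some unit vector $v$.*

**Proof** By the triviality statement in (F1), $h(D)$ splits into boundedly many pieces such that a path in a piece lifts through any point above its centre. So we may assume that $D\subset\mathbb R^q$ and that $h$ is the identity.

We use induction on $q$. For $q=0$, one ball suffices. For $q\ge1$, (F3) reduces the problem to a graph or a band. Split its base into boundedly many parts on which the gradient of each finite bounding function varies by at most $\eta'$. Apply the induction hypothesis, with accuracy $\eta'$, to each part.

Suppose that the base point of $(x',x_q)\in D$ is the centre of a $(v',\eta')$-straight path in its part, with $|v'|=1$. Lift this path to the graph of a function $\varphi$ passing through $(x',x_q)$. According to the kind of cell, take $\varphi$ to be the defining function, a fixed convex combination of the two bounding functions, a translate of the only finite one, or a constant.

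The lift stays in $D$. By the chain rule, it is $(v,C\eta')$-straight with $v=(v',\nabla\varphi(x')\cdot v')$. Since $|v|\ge1$, slowing it down gives the required path when $\eta'$ is small enough.

Otherwise $x'$ lies in one of boundedly many unit balls. A vertical segment then works, unless $(x',x_q)$ is within vertical distance one of a bounding graph. The graphs are uniformly Lipschitz, so these remaining points lie in boundedly many unit balls. ■

The next result finds a linear scale with two properties. Most of the mass has bounded extent, and enough points can move in each coordinate direction.

**Proposition 8** *Let $O$ be a set from Proposition 6, let $g=g_O$, and let $\tau>0$. There are a set $O'\subset O$, a linear image $h=\Lambda g:O'\to\mathbb R^q$ with $q\le r$, and at most $C$ disjoint path-connected sets $B_a\subset O'$ of the form in Theorem 1(ii). In the $\ell^1$ norm they satisfy:*

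*(i) $P(B_a)\ge\tau$, $\operatorname{diam}h(B_a)\le1/(8r)$, and $P(O\setminus\bigcup_aB_a)\le C\tau$.*

*(ii) A continuous motion of finitely many points in $O'$ that preserves $\sum h$ also preserves $\sum g$.*

*(iii) For each $i\le q$, the set $R_i$ of centres of $(e_i,\frac12)$-straight paths in $O'$ satisfies $P(R_i)\ge\tau$.*

**Proof** The sets of centres used below are analytic, hence measurable.

First restrict $O$ to the preimage under $g$ of a large cube, losing mass at most $\tau$. We maintain a subset $O'$, obtained by requiring $g$ to lie in one of boundedly many translates of a linear space $L$. We also maintain a linear map $\Lambda$ that sends $L$ bijectively onto $\mathbb R^q$. Initially $L$ is the whole space.

Along a path in $O'$, the increments of $g$ lie in $L$. So (ii) always holds. If $q=0$, take the components of the preimages of the translates, and discard those of mass below $\tau$. If $q\ge1$, we either finish or reduce $q$ by one at a cost of $C\tau$ in mass.

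Put $\eta=1/(4r)$. For a symmetric convex body $E$, let $\mathcal V(E)$ be the set of vectors $v$ such that the centres of $(v,\eta)$-straight paths in $O'$, for the norm $|\cdot|_E$, have mass at least $\tau$. This set is symmetric and increases with $E$.

Fix $\kappa>0$, and let $\mathbb B$ be the Euclidean unit ball. Consider all symmetric convex bodies such that

$$\kappa\mathbb B\subset E\subset\overline{\operatorname{conv}}\,(\kappa\mathbb B\cup\mathcal V(E)). \tag{7}$$

The ball $\kappa\mathbb B$ is one of them. If $E$ has Euclidean radius $\varrho$, every $v\in\mathcal V(E)$ has Euclidean length at most $\operatorname{diam}h(O')+\eta\varrho$. So the bodies satisfying (7) are uniformly bounded.

By monotonicity, the closed convex hull of their union also satisfies (7). Call this largest body $E$. The right-hand side of (7) satisfies (7) as well, and so

$$E=\overline{\operatorname{conv}}\,(\kappa\mathbb B\cup\mathcal V(E)). \tag{8}$$

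We claim that, apart from mass $C\tau$, the map $h$ sends $O'$ into $C$ translates of $E$.

To see this, take an $(\eta/2)$-net of the sphere $\{|v|_E=2\}$, of size at most $C$. By (8), no point of the net belongs to $\mathcal V(E)$. So the centres of all $(v,\eta/2)$-straight paths with $|v|_E=2$ have total mass at most $C\tau$.

By John's theorem, there are linear coordinates in which $\mathbb B\subset E\subset\sqrt q\,\mathbb B$. In these coordinates, apply Lemma 7 to $h/(2\sqrt q)$ with accuracy $\eta/(4\sqrt q)$, and slow the resulting paths down. Every point that is not such a centre is then mapped into one of $C$ balls of radius $2\sqrt q$. This proves the claim.

*Case 1: $E=\overline{\operatorname{conv}}\,\mathcal V(E)$ for some $\kappa$.* Choose $v_1,\dots,v_q\in\mathcal V(E)$ whose determinant exceeds half the supremum in absolute value. Change $\Lambda$ so that $v_i=e_i$.

By Cramer's rule, $E\subset[-2,2]^q$. Hence $|\cdot|_1\le2q|\cdot|_E$, which gives (iii).

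The $C$ translates of $E$ meet boundedly many half-open cubes of a grid whose cubes have $\ell^1$ diameter $1/(8r)$. Take the components of the preimages of these cubes, separately for each translate of $L$. Discard those of mass below $\tau$. This gives (i).

*Case 2: otherwise.* For each $\kappa$, the support function of $\mathcal V(E)$ is smaller than that of $E$ at some Euclidean unit vector $\theta_\kappa$. By (8), $E\subset\{x:|\theta_\kappa\cdot x|\le\kappa\}$.

Apart from mass $C\tau$, the set $O'$ therefore lies in $C$ slabs $\{|\theta_\kappa\cdot h-t_{\kappa,j}|\le\kappa\}$. Since $h$ is bounded, we can let $\kappa\to0$ along a sequence on which $\theta_\kappa$ and all the $t_{\kappa,j}$ converge. By Fatou's lemma, $O'$ lies in $C$ sets $\{\theta\cdot h=t_j\}$, apart from mass $C\tau$.

Restrict $O'$ to these sets, and replace $L$ by $L\cap\ker(\theta\cdot\Lambda)$. This reduces $q$ by one. ■

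A *reservoir* for $O$ consists of $q$ different members of a pattern, one in each $R_i$. Let $\gamma_i$ be their straight paths, and put

$$\Psi(t)=\sum_i\big(h(\gamma_i(t_i))-h(\gamma_i(0))\big),\qquad |t|_1\le1 .$$

Then $\Psi(0)=0$, and $\Psi-\mathrm{Id}$ is $\frac12$-Lipschitz. By the contraction principle, $\Psi$ has a continuous right inverse on the ball of radius $\frac12$, and this inverse fixes the origin. So a reservoir can follow any continuous displacement of $\sum h$ of size at most $\frac12$. It is back in place whenever the displacement is zero.

**Lemma 9** *Let $H$ contain a rich sub-pattern and, disjoint from it, $4(r+1)$ disjoint reservoirs for $O$. In a pattern containing $H$, join finitely many points outside $H$ to new positions by paths in $O'$. Suppose that each path has an image of diameter at most $2$ under $h$, and that the total change in $\sum h$ is zero. Then moving the points to their new positions preserves $T$.*

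**Proof** Order the paths by (F5), and traverse them one after another. The accumulated change in $\sum h$ never exceeds $2(r+1)$ in norm. Let each reservoir cancel an equal share of it. At most $\ell$ points move at any time, so $T$ is preserved by Proposition 8(ii) and (M). At the end, all reservoirs are back in place. ■

### A.4 Proof of Theorem 1

Apply Proposition 6 with $n=\lceil C/\varepsilon\rceil$. Then apply Proposition 8 to each $O$ with $\tau=1/n$. Let the *cells* $B_a$ be all the sets obtained, and let $A$ be the complement of their union. For $C$ large enough, parts (i) and (ii) of the theorem hold.

For part (iii), we may assume that $k\tau$ exceeds a large constant. Otherwise (3) holds with $\Omega_k$ empty. Put $M=\lfloor k\tau/(8r)\rfloor\ge2$.

*The set $\Omega_k$.* For each $O$, let $\mu_a=E(h(X)\mid X\in B_a)$, where $X\sim P$. For a pattern $J$, define

$$\Delta(J)=\sum_a\sum_{x\in J\cap B_a}(h(x)-\mu_a),\qquad V(\theta)=k\sum_aP(B_a)\operatorname{Var}(\theta\cdot h(X)\mid X\in B_a),$$

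where $a$ runs over the cells of $O$.

For a tuple $S_0$ of length $k$, let $H_1$ and $H_2$ be its first two blocks of $\lfloor k/20\rfloor$ points, and let $H=H_1+H_2$. Let $\Omega_k$ consist of the tuples that satisfy the following conditions.

1. $H_1$ is rich.
2. Each set $Z$ among the $B_a$ and the $R_i$ satisfies
$$|S_0\cap Z|\ge0.8\,kP(Z),\qquad |H\cap Z|\le0.2\,kP(Z),\qquad |H_2\cap Z|\ge kP(Z)/40.$$
3. For every $O$, for $J\in\{S_0,H\}$ and for $|\theta|_\infty\le1$, we have $|\theta\cdot\Delta(J)|\le(V(\theta)+M)/12$.

Here each $R_i$ is replaced by a Borel subset of the same mass. Conditions 1 and 2 fail with probability at most $Ce^{-k\tau/C}$, by Proposition 6 and the Chernoff bounds.

For condition 3, note that $\Delta(J)$ is a sum of independent centred vectors of norm at most one. Let $(u_j)$ be an orthonormal eigenbasis of the quadratic form $V$. By Bernstein's inequality, with probability at least $1-2re^{-t}$,

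$$|u_j\cdot\Delta(J)|\le\sqrt{2tV(u_j)}+t\quad\text{for all }j.$$

On this event, the Cauchy–Schwarz inequality gives

$$|\theta\cdot\Delta(J)|\le\sqrt{2trV(\theta)}+rt\le V(\theta)/12+7rt .$$

Taking $t=M/(84r)$ proves (3). By conditions 1 and 2, the block $H$ satisfies the hypothesis of Lemma 9 for every $O$.

*An intermediate pattern.* Let $S=S_0+Y$ and $S'=S_0'+Y'$, where $S_0,S_0'\in\Omega_k$ and $\Phi(S)=\Phi(S')$. Let $H$ and $H'$ be the initial blocks of $S_0$ and $S_0'$. We construct a pattern that contains both blocks and can be reached from both $S$ and $S'$.

Identify the equal multisets $S\cap A$ and $S'\cap A$. Each $R_i$ contains at least $0.4k\tau\ge rM$ points of $S_0$ that belong neither to $H$ nor to $H'\cap A$. From these points, choose $M$ disjoint reservoirs for each $O$. Let $W$ be the union of all these reservoirs. Put

$$m_a=|S_0\cap B_a|-|H\cap B_a|-|H'\cap B_a|-|W\cap B_a|.$$

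Then $m_a\ge0.4\,kP(B_a)-rM\ge kP(B_a)/4$.

Let $S^\circ$ consist of $S\cap A$, the points of $H+H'+W+Y$ that lie in the cells, and $m_a$ new points in each cell $B_a$. It has the same cell counts as $S$. Its sum of $h$ over the cells of $O$ agrees with that of $S$ exactly when the new points have $\Delta$-value

$$\zeta=\Delta(S_0)-\Delta(H)-\Delta(H')-\Delta(W).$$

We have $|\Delta(W)|_1\le rM/(8r)=M/8$. Condition 3 therefore gives

$$\theta\cdot\zeta\le V(\theta)/4+3M/8\qquad(|\theta|_\infty\le1). \tag{9}$$

A centred random variable $\xi$ with values in $[-1,s]$ has variance at most $s$, because $E(s-\xi)(\xi+1)\ge0$. Hence

$$\sum_am_a\sup_{x\in B_a}\theta\cdot(h(x)-\mu_a)\ge V(\theta)/4\qquad(|\theta|_\infty\le1). \tag{10}$$

The left side of (10) is the support function of $\sum_am_a\operatorname{conv}(h(B_a)-\mu_a)$. By (9) and duality, $\zeta$ is at $\ell^1$ distance at most $3M/8$ from this set.

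By (F6) and the bound on the diameters, we can choose the new points so that their $\Delta$-value is within $3M/8+1/4\le M/2$ of $\zeta$. Correct the remaining discrepancy by displacing each of the $M$ reservoirs in $W$ by an equal share. Do this for every $O$, and call the result $S^*$. No point of $H$ or $H'$ has moved, so $S^*$ contains each of them.

*The deformation.* Match $S-H$ with $S^\circ-H$. Points of $A$ are matched with themselves. The other points are matched within their cells and joined by paths in those cells. Extend the paths that end in $W$ by the displacements just made.

Each nonconstant path lies in some $O'$, and its image under $h$ has diameter at most $\frac18+\frac32\le2$. For each $O$, the total change in $\sum h$ is zero by construction. Applying Lemma 9 to one $O$ at a time gives $T(S)=T(S^*)$.

The pattern $S'$ has the same points in $A$ and the same cell counts as $S$. It also has the same sums of $h$, because $h$ is linear in $f$ on each $O$. The same argument, with $H'$ in place of $H$, gives $T(S')=T(S^*)$. Hence $T(S)=T(S')$. ■

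### A.5 Proofs of the remaining statements

**Proof of Proposition 2** For each $a$, start with $B_a'=B_a$ and $L_a=\mathbb R^r$. Suppose that a proper subspace of $L_a$ contains $f'(x)$ for all $x\in B_a'$ outside a set of mass at most $\varepsilon$. Then replace $L_a$ by this subspace, and delete the exceptional set from $B_a'$. This process stops after at most $r$ steps.

All $k$ points fall in $\bigcup_aB_a'$ with probability at least $(1-(1+Nr)\varepsilon)^k\ge e^{-C'k\varepsilon}$. Condition on this event. Until the vectors $f'(x_i)$ with $x_i\in B_a'$ span $L_a$, each new point enlarges their span with probability at least $\varepsilon$. Since $k\varepsilon\ge C'$, with probability at least $\frac12$ both halves of the sample span every $L_a$.

By local definability, almost every point of $B_a'$ has a neighbourhood on which $f'$ takes values in $L_a$. Freeze the assignment of points to cells. Near almost every sample of the above kind, the sums then form a $C^1$ map of constant rank. This rank is attained without varying the largest point.

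The maximum and a maximal independent set of the sums can therefore be completed to local coordinates, and the remaining sums are functions of the chosen ones. By Fubini's theorem, the maximum equals a given Borel function of the sums only on a null set. ■

**Proof of Corollary 3** For $j\ge1$, let $A_j$ be the region of Theorem 1 for $\varepsilon_j=e^{-j}/2$. Put $z(x)=\sup\{j:x\in A_j\}$, with $z(x)=0$ if there is no such $j$. Then $P(z>u)\le\sum_{j>u}\varepsilon_j\le e^{-u}$.

For $j=\lfloor u_k\rfloor+1$, we have $A_j\subset\{z>u_k\}$ and $k\varepsilon_j\ge\lambda/(2e)$. Theorem 1 for this $j$ gives (ii). ■

**Proof of Corollary 4** Apply Theorem 1 with $\varepsilon=\frac12$. Choose a ball that meets some $B_a$ in positive mass, and on which $f$ is bounded and $C^1$ with definable derivative. Among the Borel subsets of this intersection with positive mass, choose $Z$ so that the affine hull of $f(Z)$ has the least possible dimension $j$.

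Take as the finitely many functions the products $f_if_l$ on $Z$. Since $f_1=1$, we have $Q(Z)=P(Z)$. Moreover, $f$ has the same mean and covariance under $P(\cdot\mid Z)$ and $Q(\cdot\mid Z)$.

Let $\theta$ be a linear functional that is not constant on the affine hull. Within the ball, the set $\{\theta\cdot df=0\}$ is definable. Up to a null set, it is a finite union of connected open sets, and $\theta\cdot f$ is constant on each of them. By the minimality of $j$, it meets $Z$ in mass zero.

Consequently, in coordinates on the hull, the map $(x_1,\dots,x_j)\mapsto\sum_if(x_i)$ is a submersion at $P^j$-almost every point of $Z^j$. The sum of $j$ terms thus has a density under both conditional laws. Prokhorov's theorem states that i.i.d. vectors with finite nonsingular covariance, some partial sum of which has a density, obey the central limit theorem in total variation (see Bally and Caramellino, 2016). The two conditional laws have the same Gaussian approximation. If $j=0$, the sums are deterministic and equal.

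The points outside $Z$ have the same law under $P^k$ and $Q^k$, and the number of points inside $Z$ tends to infinity in probability. So the total variation distance between the two laws of $\Phi$ tends to zero.

Finally, $Q\ge P/2$. With probability tending to one, a sample of size $k$ from either law therefore contains a $P$-sample of size $\lfloor k/3\rfloor$ that lies in $\Omega_{\lfloor k/3\rfloor}$. On that event, $T$ is the same function of $\Phi$ under both laws. ■
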